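# A Short Convergence Proof for Adaptive Importance Sampling on Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract** Ahamed, Borkar and Juneja use stochastic approximation to learn the expected cost till termination of a finite Markov chain, together with its zero variance change of measure. We give a short, self-contained proof of their two convergence theorems under their premise that the one-step likelihood ratios are bounded by a constant. One pathwise inequality yields both almost sure convergence for decreasing Robbins-Monro step-sizes and a limiting mean square error $O(a)$ for a small constant step-size $a$. We also show that the premise is unnecessary for the first theorem, and that the second, as originally stated, is false without it.

## 1 Introduction

This paper concerns the adaptive importance sampling algorithm of Ahamed, Borkar and Juneja (2006), henceforth ABJ. The algorithm estimates the expected cost that a finite Markov chain accumulates before it reaches a terminal set. Rare event probabilities are the leading example. After each simulated transition it revises one value and one sampling weight, so the law of the simulation keeps changing.

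ABJ state two theorems. For decreasing step-sizes with $\sum a_n=\infty$ and $\sum a_n^2<\infty$, the values and the sampling probabilities converge almost surely. For a small constant step-size $a$, their limiting mean square errors are $O(a)$. Both proofs take the one-step likelihood ratio to be bounded by a constant. They rest on two different bodies of theory: the asynchronous convergence theorems of Tsitsiklis (1994), and the differential equation method of Borkar and Meyn (2000) combined with averaging over Markov noise.

We replace both by one inequality, proved by a short induction. Over any time interval, it bounds the final error by a fraction of the initial error plus three times the largest partial sum of the noise. The fraction depends on the path only through the total step-size given to the least updated state. Applied along a path, the inequality gives the first theorem. Applied in mean square over about $1/a$ steps, it gives the second. In both cases it also shows that the iterates are bounded.

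ABJ attribute the bound on the likelihood ratio to a floor on the sampling weights. The weights are normalized after the floor is applied, however, so the bound is really a hypothesis. We adopt it for the main proof and examine it afterwards.

Section 2 fixes notation, reviews earlier proofs and describes the algorithm. Section 3 contains the whole proof of both theorems under the bound. Section 4 removes the bound from the first theorem and shows by example that it cannot simply be deleted from the second. Section 5 concludes. We write 'a.s.' for 'almost surely'.

## 2 Background and the Algorithm

### 2.1 Notation

Let $P=(p_{xy})$ be a transition matrix on a set $S$ of $d$ states, with transition costs $g(x,y)\ge0$. The states are divided into an interior set $I$ and a terminal set $T$ that can be reached from every interior state. Let $J^*(x)$ be the expected cost accumulated from $x$ until $T$ is hit. Then $J^*=0$ on $T$ and

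$$J^*(x)=\sum_y p_{xy}\big(g(x,y)+J^*(y)\big),\qquad x\in I. \tag{1}$$

The zero variance transition probabilities are $p^*_{xy}=p_{xy}(g(x,y)+J^*(y))/J^*(x)$. Their definition presupposes $J^*>0$ on $I$, which we assume.

Let $Q$ be the restriction of $P$ to $I\times I$. Let $v(x)$ be the mean time to hit $T$ from $x\in I$, and put $h=\max_x v(x)<\infty$. Conditioning on the first step gives, componentwise,

$$Qv=v-1,\qquad 1\le v\le h. \tag{2}$$

We use the Euclidean norm $\|z\|$ and the equivalent norm $\|z\|_v=\max_{x\in I}|z(x)|/v(x)$.

### 2.2 Existing proof techniques

The classical proofs of a.s. convergence are due to Tsitsiklis (1994) and Jaakkola, Jordan and Singh (1994). They analyze auxiliary noise recursions, control the size of the iterates by rescaling, and then confine the iterates to a sequence of shrinking boxes. Karandikar and Vidyasagar (2021) give a later pathwise treatment. Other elementary accounts avoid part of our problem. Regehr and Ayoub (2021) treat discounted Q-learning, whose iterates are bounded in advance. The very short convergence proof of Sharifnassab and Sutton (2026) concerns updates without noise, and their bound for noisy updates assumes independently sampled states.

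For mean square bounds, the closest elementary argument we know is that of Chandak (2026). He subtracts an averaged noise sequence from the iterates and bounds second moments by induction, for synchronous updates with step-sizes of order $1/n$. Peng (2026) treats constant step-size Q-learning along one path with a fixed sampling law. Liu, Xie and Zhang (2025) allow the law to depend on the iterates, through a general analysis of time-inhomogeneous Markov noise.

Several of our ingredients are borrowed. Hitting times as weights are standard in dynamic programming (Bertsekas and Tsitsiklis 1996). Subtracting the noise and comparing componentwise appears in Tsitsiklis (1994) and Wainwright (2019). Measuring noise by its largest partial sum goes back to Kushner and Clark (1978). Dividing it by the running maximum of the iterates is the form of Tsitsiklis's rescaling used by Karandikar and Vidyasagar (2021). Time windows in which every component is updated are used by Even-Dar and Mansour (2003) and Beck and Srikant (2012). Our contribution is to combine these devices in an estimate, Lemma 1, that holds on intervals of any length and so does the work of all the separate stability and convergence arguments.

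### 2.3 The algorithm

Fix a floor $\delta\in(0,1]$ and step-sizes $a_n\in(0,1)$. Fix initial values $J^{(0)}$, positive on $I$ and zero on $T$. Let $\mu$ be a restart distribution on $I$ from which the original chain can reach each interior state before $T$.

The algorithm keeps weights $w_n(x,y)$, written $\tilde p^{(n)}_{xy}$ by ABJ. For $x\in I$, the initial row $w_0(x,\cdot)$ is a probability vector that is positive wherever $p_{xy}>0$. The usual choice is the row of $P$ itself. For $x\in T$, we put $w_n(x,\cdot)=\mu$ for all $n$.

Draw $x_0$ from $\mu$. At transition $n$, move from $x_n=x$ to $x_{n+1}=y$ with probability

$$p^{(n)}_{xy}=\frac{w_n(x,y)}{\sum_z w_n(x,z)}.$$

If $x\in I$, set

$$J^{(n+1)}(x)=(1-a_n)J^{(n)}(x)+a_n\big(g(x,y)+J^{(n)}(y)\big)\frac{p_{xy}}{p^{(n)}_{xy}}, \tag{3}$$

$$w_{n+1}(x,y)=\max\left(p_{xy}\frac{g(x,y)+J^{(n+1)}(y)}{J^{(n+1)}(x)},\ \delta\right). \tag{4}$$

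All other values and weights are unchanged. This is the rule defined in Cases 1 and 2 of ABJ, Section 2.3. It keeps the values positive on $I$.

Call $(x,y)$ an *edge* if $w_0(x,y)>0$. No other pair is ever sampled. We discard terminal states that no edge enters, and the graph of edges is then strongly connected. For $x\in I$, let $w^*(x,y)=\max(p^*_{xy},\delta)$ on edges and $w^*(x,y)=0$ otherwise. Normalizing the rows of $w^*$ gives the matrix $\hat P$, the intended limit of $P^{(n)}=(p^{(n)}_{xy}:x\in I,\ y\in S)$.

Let $\lambda_n$ be the largest value of $1/p^{(n)}_{x_ny}$ over the edges leaving $x_n$. We state the premise of ABJ as follows: for some constant $M$,

$$\lambda_n\le M\quad\text{a.s., for all } n. \tag{M}$$

When the initial rows have the same support as those of $P$, this is equivalent to a constant bound on the likelihood ratio in (3). Additional edges cause no difficulty (Section 4, item 4).

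## 3 Convergence Analysis

We quote two facts about a martingale $(N_n)$ in Euclidean space (see, e.g., Williams 1991). If $\sup_nE\|N_n\|^2<\infty$, then $N_n$ converges a.s. Also, $E\max_{k\le n}\|N_k\|^2\le4E\|N_n\|^2$, which is Doob's inequality.

Let $\mathcal F_n=\sigma(x_0,\dots,x_n)$. This $\sigma$-field is finite, so all moments at a fixed time are finite. The letter $C$ denotes constants that may change from line to line.

Put $e_n=J^{(n)}-J^*$ on $I$, and $a_n(x)=a_n1\{x_n=x\}$. By (1) and (3),

$$e_{n+1}(x)=(1-a_n(x))e_n(x)+a_n(x)(Qe_n)(x)+a_n\xi_{n+1}(x). \tag{5}$$

Here $\xi_{n+1}(x)=0$ unless $x=x_n$. In that coordinate it is the weighted sample in (3) minus its conditional mean $\sum_yp_{xy}(g(x,y)+J^{(n)}(y))$. The sample has conditional second moment $\sum_yp_{xy}^2(g(x,y)+J^{(n)}(y))^2/p^{(n)}_{xy}$, summed over edges. Hence

$$E[\xi_{n+1}\mid\mathcal F_n]=0,\qquad E\big[\|\xi_{n+1}\|^2\mid\mathcal F_n\big]\le C\lambda_n(1+\|e_n\|_v)^2. \tag{6}$$

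By strong connectivity, there is an $\ell$ such that from every state some walk of length $\ell$ crosses all the edges. Call such a walk a *tour*. Under (M),

$$\Pr(\text{transitions } n,\dots,n+\ell-1\text{ form a tour}\mid\mathcal F_n)\ge\epsilon:=M^{-\ell}. \tag{7}$$

**Lemma 1** For $m\le n$, let

$$s_{mn}=\min_{x\in I}\sum_{k=m}^{n-1}a_k(x),\qquad Z_{mn}=\max_{m\le k\le n}\Big\|\sum_{j=m}^{k-1}a_j\xi_{j+1}\Big\|.$$

Then, on every path,

$$\|e_n\|_v\le\Big(1-\frac{1-\exp(-s_{mn})}{h}\Big)\|e_m\|_v+3Z_{mn}. \tag{8}$$

**Proof** Write $r=\|e_m\|_v$, $Z=Z_{mn}$, $U_k=\sum_{j=m}^{k-1}a_j\xi_{j+1}$ and $z_k=e_k-U_k$. Then (5) becomes

$$z_{k+1}(x)=(1-a_k(x))z_k(x)+a_k(x)\,(Qz_k+QU_k-U_k)(x).$$

Put $b=(r+2Z)v-r$. We claim that, for $m\le k\le n$ and $x\in I$,

$$|z_k(x)|\le b(x)+r\prod_{j=m}^{k-1}(1-a_j(x)).$$

This holds at $k=m$. If it holds at some $k<n$, then $|z_k|\le(r+2Z)v$, so (2) gives

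$$|Qz_k+QU_k-U_k|\le(r+2Z)(v-1)+2Z=b.$$

The recursion for $z_{k+1}$ now gives the claim at $k+1$.

At $k=n$ the product is at most $\exp(-s_{mn})$. Therefore $|e_n(x)|\le(r+2Z)v(x)-r(1-\exp(-s_{mn}))+Z$. Divide by $v(x)\in[1,h]$. □

We begin with decreasing step-sizes.

**Theorem 1** Assume (M). Let $(a_n)$ be nonincreasing, with $\sum_na_n=\infty$ and $\sum_na_n^2<\infty$. Then, a.s.,

$$\sup_n\|J^{(n)}\|^2<\infty,\qquad J^{(n)}\to J^*,\qquad P^{(n)}\to\hat P.$$

**Proof** We use (M) only to obtain

$$\sum_na_n^2E\lambda_n<\infty,\qquad \sum_na_n1\{x_n=x,\ x_{n+1}=y\}=\infty\ \text{ a.s. for each edge }(x,y). \tag{9}$$

The first statement is immediate. For the second, let $\chi_j$ indicate that a tour starts at time $j\ell$. The martingale series $\sum_ja_{(j+1)\ell}(\chi_j-E[\chi_j\mid\mathcal F_{j\ell}])$ is bounded in $L^2$, so it converges a.s. Monotonicity gives $\sum_ja_{(j+1)\ell}=\infty$. By (7), $\sum_ja_{(j+1)\ell}\chi_j=\infty$ a.s., and this sum is a lower bound for the second sum in (9).

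Now let

$$R_n=1+\max_{k\le n}\|e_k\|_v,\qquad N_n=\sum_{k<n}\frac{a_k\xi_{k+1}}{R_k}.$$

By (6) and (9), the martingale $N_n$ is bounded in $L^2$. Hence $\eta_m:=\sup_{j,k\ge m}\|N_k-N_j\|\to0$ a.s. Summation by parts gives

$$\sum_{j=m}^{k-1}a_j\xi_{j+1}=R_m(N_k-N_m)+\sum_{j=m+1}^{k-1}(R_j-R_{j-1})(N_k-N_j).$$

Since $(R_j)$ is nondecreasing, it follows that $Z_{mn}\le\eta_mR_n$.

Lemma 1, applied from $m$ to each time up to $n$, yields $R_n\le R_m+3\eta_mR_n$. Choosing $m$ with $\eta_m\le1/6$ shows that $R_\infty:=\sup_nR_n\le2R_m<\infty$. This is the first claim.

Let $L=\limsup_n\|e_n\|_v<\infty$. For fixed $m$, (9) gives $s_{mn}\to\infty$, so Lemma 1 yields

$$L\le(1-1/h)\|e_m\|_v+3\eta_mR_\infty.$$

Letting $m\to\infty$ gives $L\le(1-1/h)L$, so $L=0$.

Finally, by (9), each weight on an edge leaving $I$ is recomputed infinitely often. By (4) it tends to $w^*(x,y)$, and therefore $P^{(n)}\to\hat P$. □

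For a constant step-size, we take the $L^2$ norm of the same inequality.

**Theorem 2** Let $a_n\equiv a$ and assume (M). There are constants $a^*>0$ and $C$, depending only on $P$, $g$, the edge set and $M$, such that for $a\le a^*$,

$$\sup_nE\|J^{(n)}\|^2<\infty,$$

$$\limsup_{n\to\infty}E\|J^{(n)}-J^*\|^2\le Ca,\qquad \limsup_{n\to\infty}E\|P^{(n)}-\hat P\|^2\le Ca.$$

**Proof** Let $B=\ell\lceil1/a\rceil$, so that $aB\le2\ell$. Write $u_n=(E\|e_n\|_v^2)^{1/2}$. For $n\ge B$, put $m=n-B$ and $\bar u_n=\max_{m\le k<n}u_k$.

Divide transitions $m,\dots,n-1$ into $\lceil1/a\rceil$ windows of length $\ell$, and let $f$ be the fraction of windows that are tours. Then $s_{mn}\ge f$, and $E[f\mid\mathcal F_m]\ge\epsilon$ by (7). Let $\theta\in[0,1]$ be the coefficient of $\|e_m\|_v$ in (8). Since $1-\exp(-f)\ge f/2$ for $f\in[0,1]$,

$$E[\theta^2\mid\mathcal F_m]\le E[\theta\mid\mathcal F_m]\le1-\frac{\epsilon}{2h}=:\rho^2,\qquad 0<\rho<1.$$

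Doob's inequality, (6) and (M) give

$$EZ_{mn}^2\le4a^2\sum_{k=m}^{n-1}E\|\xi_{k+1}\|^2\le Ca(1+\bar u_n)^2.$$

Taking $L^2$ norms in (8), we obtain $u_n\le\rho\bar u_n+c\sqrt a\,(1+\bar u_n)$ for a constant $c$. Put $\gamma=(1+\rho)/2$, and choose $a^*$ so that $\rho+c\sqrt{a^*}\le\gamma$. Then

$$u_n\le\gamma\bar u_n+c\sqrt a,\qquad n\ge B. \tag{10}$$

By induction, $u_n\le\max(\bar u_B,\ c\sqrt a/(1-\gamma))$ for all $n$. Taking upper limits in (10) then gives $\limsup_nu_n\le c\sqrt a/(1-\gamma)$. This proves the first two claims.

For the third, fix an edge $(x,y)$ with $x\in I$, and let

$$D_n(x,y)=\min\big(1,\ |w_n(x,y)-w^*(x,y)|^2\big).$$

The right side of (4), as a function of the value vector, equals $w^*(x,y)$ at $J^*$ and is Lipschitz near $J^*$, uniformly in $\delta$. As $D_n\le1$, it follows that $D_n(x,y)\le C\|e_k\|_v^2$ whenever the current weight was computed from $J^{(k)}$. That event requires transitions $k,\dots,n-1$ to avoid the edge. Given $\mathcal F_k$, they do so with probability at most $(1-\epsilon)^{\lfloor(n-k)/\ell\rfloor}$, by (7). Allowing also for a weight that has never been updated, we get

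$$ED_n(x,y)\le(1-\epsilon)^{\lfloor n/\ell\rfloor}+C\sum_{k=1}^nu_k^2\,(1-\epsilon)^{\lfloor(n-k)/\ell\rfloor}.$$

Thus $\limsup_nED_n(x,y)\le C(\ell/\epsilon)\limsup_ku_k^2\le Ca$.

The rows of $w^*$ have sums at least one. So row normalization is a bounded map that is Lipschitz near $w^*$, uniformly in $\delta$. Hence $\|P^{(n)}-\hat P\|^2\le C\sum_{(x,y)}D_n(x,y)$, and the third claim follows. □

ABJ suppose in their second theorem that $\delta=O(a)$. Given (M), our proof needs no relation between $\delta$ and $a$.

## 4 Discussion and Extensions

**1. What the proof avoids:** The path enters Lemma 1 only through $s_{mn}$ and $Z_{mn}$. We therefore never average over a stationary distribution, and need no mixing estimate, Poisson equation or limiting differential equation. The coefficient of $Z_{mn}$ does not grow with the length of the interval. This is why boundedness takes one line and needs no separate stability theorem. Rule (4) is used only for the claims about $P^{(n)}$, so the claims about $J^{(n)}$ hold for any history-dependent sampling probabilities on the edges that satisfy (M).

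**2. Decreasing step-sizes without (M):** The floor keeps each weight from being small, but a large weight elsewhere in the row can still make a probability small. However, a large weight is created only when a value rises, and the total rise can be controlled. This gives (M) on average, which is enough.

**Proposition 1** Theorem 1 holds without (M).

**Proof** It suffices to prove (9). Constants may now depend on $\delta$, $a_0$ and the initial data. Put $t_n=\sum_{k<n}a_k$ and $\Lambda_n=\sum_{k<n}a_k\lambda_k$. We first show that

$$E\Lambda_n\le C(1+t_n). \tag{11}$$

Let $o_k=w_k(x_k,x_{k+1})$ and $o'_k=w_{k+1}(x_k,x_{k+1})$ be the old and new weights of the edge crossed at transition $k$. Let $W_k=\sum_yw_k(x_k,y)$. Edge weights are bounded below by a positive constant, so $\lambda_k\le CW_k$. Also,

$$E[o_k\mid\mathcal F_k]=\sum_yw_k(x_k,y)^2/W_k\ge W_k/d.$$

Except at the first crossing of an edge, its old weight is the new weight from its previous crossing, when the step-size was at least as large. Consequently,

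$$E\Lambda_n\le C\,E\sum_{k<n}a_ko_k\le C+C\,E\sum_{k<n}a_ko'_k.$$

Let $H_k=\sum_{z\in I}\log J^{(k)}(z)$. Suppose that $x_k=x\in I$ and $x_{k+1}=y$. Since $p^{(k)}_{xy}\le1$, (3) gives

$$a_kp_{xy}\big(g(x,y)+J^{(k)}(y)\big)\le J^{(k+1)}(x)-(1-a_k)J^{(k)}(x).$$

Moreover, $J^{(k+1)}(y)\le J^{(k)}(y)+J^{(k+1)}(x)$, whether or not $y=x$. Using (4), $\delta\le1$, the inequality $1-t\le-\log t$ and $a_k\le a_0<1$, we find

$$a_ko'_k\le a_k+1-\frac{(1-a_k)J^{(k)}(x)}{J^{(k+1)}(x)}\le Ca_k+H_{k+1}-H_k. \tag{12}$$

The outer inequality also holds when $x_k\in T$, since then $o'_k\le1$ and $H_{k+1}=H_k$. Thus $\sum_{k<n}a_ko'_k\le Ct_n+H_n-H_0$.

By (3), $V_k=1+\sum_{z\in I}J^{(k)}(z)$ satisfies $E[V_{k+1}\mid\mathcal F_k]\le(1+Ca_k)V_k$. Jensen's inequality gives $EH_n\le d\log EV_n\le C(1+t_n)$, which proves (11).

With $C$ as in (11), the partial sums of $a_k(E\lambda_k-C)$ are at most $C$. Summation by parts against the nonincreasing sequence $(a_k)$ gives $\sum_{k<n}a_k^2(E\lambda_k-C)\le Ca_0$. This proves the first part of (9).

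For the second part, let

$$t_n(x)=\sum_{k<n}a_k1\{x_k=x\},\qquad t_n(x,y)=\sum_{k<n}a_k1\{x_k=x,\ x_{k+1}=y\}.$$

For an edge $(x,y)$, the sum $t_n(x,y)$ differs from $\sum_{k<n}a_k1\{x_k=x\}p^{(k)}_{xy}$ by a martingale bounded in $L^2$. When $x_k=x$, we have $p^{(k)}_{xy}\ge1/\lambda_k$. Hence, a.s.,

$$t_n(y)+a_0\ \ge\ t_n(x,y)\ \ge\ \frac{t_n(x)^2}{\Lambda_n}-O(1). \tag{13}$$

The first inequality uses monotonicity of $(a_k)$, and the second uses Cauchy-Schwarz.

By (11) and Fatou's lemma, almost every path has a subsequence on which $\Lambda_n=O(t_n)$. On a further subsequence, some fixed state $x$ has $t_n(x)\ge t_n/d$. Along this subsequence, (13) passes a lower bound of order $t_n$ from any state to its outgoing edges and to their endpoints. By strong connectivity, the bound reaches every edge. Since $t_n\to\infty$, (9) follows. □

**3. Constant step-size without (M):** The condition $\delta=O(a)$ alone does not give even the first conclusion of Theorem 2. Take $I=\{1,2\}$ and $T=\{3,4\}$. From an interior state, let $P$ move to each of the other three states with probability $1/3$. Let $g(x,y)=1\{y=4\}$, let $\mu$ be uniform on $I$, and start with $P^{(0)}=P$.

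**Proposition 2** In this example, $E\|J^{(n)}\|^2\to\infty$ for every constant step-size $a\in(0,1)$, every floor $0<\delta\le a/20$ and all positive initial values.

**Proof** Every finite walk from $I$ along edges has positive probability, so we may steer the algorithm for finitely many steps. We drop time indices and write $x'$ for the interior state other than $x$.

Crossing $(x,3)$ multiplies $J(x)$ by $1-a$ and sets $w(x,3)=\delta$. We may then restart at either state. So either value can be made as small as we please without altering any other weight. Making $J(x')$ small enough relative to $J(x)$ and crossing $(x,x')$ sets $w(x,x')=\delta$. In this way we arrange that $w(x,x')=w(x,3)=\delta$ for both $x$.

Next let $\beta=w(x,4)\ge\delta$. Make $J(x)$ small and cross $(x,4)$. By (3) and (4), the new weight can be made arbitrarily close to

$$\phi(\beta)=\frac{\beta}{a(\beta+2\delta)}>\delta.$$

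Since $1/\phi(\beta)=a+2a\delta/\beta$, the iterates of $\phi$ converge to $1/a-2\delta$. By continuity, finitely many repetitions give $w(x,4)\ge1/a-3\delta$. We can thus reach a configuration in which, for both $x$,

$$w(x,x')\le2\delta,\qquad w(x,3)+w(x,4)\ge1/a-2\delta. \tag{14}$$

From here follow the walk $1,2,1,2,\dots$. Under (14), the step from $x$ to $x'$ has probability $q\le2a\delta$. It produces a new value $J(x)\ge aJ(x')/(3q)$, and hence a new weight $w(x,x')\le\max(q/a,\delta)\le2\delta$. So (14) persists.

Consider the probability of the walk so far, multiplied by the square of the latest updated value. Each further step multiplies this product by at least

$$q\Big(\frac a{3q}\Big)^2\ge\frac a{18\delta}\ge\frac{10}9.$$

The product is a lower bound for $E\|J^{(n)}\|^2$. □

There is a simple remedy: cap the weights in (4) at one. Then (M) holds with $M=d/\delta_0$, where $\delta_0$ is the minimum of $\delta$ and the initial edge weights. Since $p^*_{xy}\le1$, the target $w^*$ is unchanged, and the proofs of Section 3 apply as written. For the capped algorithm with fixed $\delta$, both theorems therefore hold with no hypothesis on the likelihood ratios.

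**4. The remaining conventions:** Theorem 1 is the decreasing step-size case of ABJ, and the two summability conditions alone would not suffice. If the only interior state always jumps to $T$, its value is updated only at even times. Its initial error is then not removed when $\sum_ka_{2k}<\infty$.

If $w_0$ charges pairs with $x\in I$ and $p_{xy}=0$, a bound on the likelihood ratio says nothing about those edges. No bound on them is needed. Proposition 1 already covers Theorem 1. In Theorem 2, these edges contribute nothing to the second moment behind (6), and they can be omitted from tours. The first inequality in (12) bounds all weights by $1+1/a$, and each interior state is visited infinitely often. So each such edge is a.s. crossed eventually. Its weight equals the target $\delta$ from then on, and thus $ED_n(x,y)\to0$.

## 5 Conclusion

Under the likelihood ratio bound used by ABJ, both of their convergence theorems follow from Lemma 1 and two textbook martingale facts. For decreasing step-sizes the bound can be dropped. For a constant step-size it cannot be dropped when the floor is a small multiple of the step-size. We have not settled whether the uncapped algorithm, with $\delta$ fixed and $a\to0$, satisfies the conclusions of Theorem 2 without (M).
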